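# Optimal Adaptive Learning Converges in All Team Markov Games If and Only If Sampling Is Incomplete

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents in an unknown team Markov game must find the optimal joint actions and agree on one of them. In the *optimal adaptive learning* (OAL) algorithm of Wang and Sandholm, each of $n$ agents responds to $k$ records sampled from the last $m$ joint actions. Their convergence theorem requires $m\ge k(n+2)$, and they asked whether this condition is necessary. We determine the exact condition: it is $m>k$. In particular, a memory of two records suffices for any number of agents. For every $m=k$ we construct a two-agent game in which OAL fails despite infinite exploration. We also strengthen the conclusion of the theorem. With probability one, the number of uncoordinated rounds grows at most in proportion to the number of exploration rounds. With one added rule and suitable parameters, the agents lock on to a single optimal policy.

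## 1 Introduction

Equilibrium selection is a basic difficulty of multiagent reinforcement learning, even when all agents have the same objective. A team can settle on a poor equilibrium [2], or its members can aim at different optimal equilibria and miss them all. Wang and Sandholm [10] addressed both problems with OAL. The agents estimate the set of optimal joint actions in each state, give payoff 1 to these and 0 to the others, and run a biased form of Young's adaptive play [13] on the resulting *virtual game*.

The main theorem of [10] (Theorem 7) assumes $m\ge k(n+2)$, so the larger the team, the smaller the fraction of its memory that an agent may consult. The authors observed convergence in experiments with less memory, and left open whether the assumption is needed [10, Section 5.3].

The assumption descends from Young's theorem on weakly acyclic games [13], in which $m/k$ must be at least two plus the greatest best-response distance to a strict equilibrium. Better bounds are known for special two-player games. Young showed that $m\ge 2k$ suffices in two-player coordination games [14]. The result closest to ours is due to Holdahl and van den Nouweland [5], who showed that $m>k$ suffices for adaptive play in $2\times2$ coordination games. Virtual games are much more general. They have any number of agents and actions, and their optimal equilibria need not be strict.

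Later work on team optimality has used other algorithms. Brafman and Tennenholtz [1] obtain near-optimal average payoff in polynomial time by having the agents emulate one deterministic learner. Yongacoglu, Arslan and Yüksel [12] reach team-optimal policies without observing actions, with high probability in general and almost surely given suitable aspiration levels. Donmez, Unlu and Sayin [3] prove near-efficiency of logit-Q dynamics. These results concern other resources and leave the memory question unanswered.

We prove that OAL converges whenever $m>k$ (Section 4), and that this condition cannot be weakened for any $k$ or any $n\ge2$ (Section 5). Thus the memory requirement drops from $k(n+2)$ to its exact value $k+1$, with no change to the algorithm.

## 2 The setting

### 2.1 Team Markov games

A *team Markov game* has $n$ agents, a finite state space $S$, a finite joint action space $A=A_1\times\dots\times A_n$, and a discount factor $\gamma\in[0,1)$. When $a$ is played in state $s$, the payoffs and the next state are drawn from a distribution that depends only on $(s,a)$. The next state is $s'$ with probability $T(s,a,s')$. Each agent receives a bounded payoff with mean $R(s,a)$, and the noise may differ between agents. The agents observe states and joint actions, but know neither $R$ nor $T$.

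Let $Q^*$ be the solution of
$$Q^*(s,a)=R(s,a)+\gamma\sum_{s'}T(s,a,s')\max_{a'}Q^*(s',a'),$$
and let $D(s)=\arg\max_a Q^*(s,a)$. A deterministic joint policy $\pi$ is an *optimal Nash equilibrium* exactly when $\pi(s)\in D(s)$ for all $s$.

### 2.2 Exploration

In each round, a possibly empty set of agents explores. The law of this set, and of the explorers' actions, may depend on the past. We call the round an *exploration round* if the set is nonempty, and write $\eta_t$ for the conditional probability of this in round $t$. Exploration is *greedy in the limit with infinite exploration* (GLIE) [9] if, with probability one (w.p.1), $\eta_t\to0$ and every pair $(s,a)$ occurs infinitely often.

Our running example is the *standard schedule*. At the $j$th visit to a state, each agent independently explores with probability $j^{-\beta}$, where $0<\beta\le1/n$, and an explorer chooses uniformly. By the conditional Borel–Cantelli lemma, this is GLIE whenever every state can be reached from every other.

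## 3 The optimal adaptive learning algorithm

We recall OAL from [10], in notation suited to our proofs. Fix a nonempty set $D\subseteq A$. Its virtual game pays 1 on $D$ and 0 elsewhere. Such games are also called win–lose coordination games [4].

A *memory* is a list of $m$ joint actions, called *records*, ordered from oldest to latest. After each play, the oldest record is erased and the new joint action is appended. A *sample* is a sublist of $k$ records, where $1\le k\le m$.

**Definition 1.** A record $a$ *supports* action $x$ of agent $i$ if $(x,a_{-i})\in D$. The *score* $c_i(x,\sigma)$ is the number of records in the sample $\sigma$ that support $x$. We write $g_i(\sigma)$ for the top score and $BR_i(\sigma)$ for the set of actions attaining it.

**Definition 2.** A sample $\sigma$ is *binding* for agent $i$ if its records agree outside coordinate $i$ and at least one of them lies in $D$. In that case the *allowed set* is $\Lambda_i(\sigma)=\{b_i\}$, where $b$ is the latest record of $\sigma$ that lies in $D$. Otherwise $\Lambda_i(\sigma)=BR_i(\sigma)$.

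In *biased adaptive play* (BAP), each agent independently draws a uniform sample $\sigma$ from the memory and plays a uniform element of $\Lambda_i(\sigma)$. Two facts follow directly from the definitions.

- **(F1)** If $\sigma$ is binding for $i$, the allowed action has score $k$. Hence $\Lambda_i(\sigma)\subseteq BR_i(\sigma)$ for every $\sigma$.
- **(F2)** If the latest record of $\sigma$ is $b\in D$ and $b_i\in BR_i(\sigma)$, then $b_i\in\Lambda_i(\sigma)$.

OAL uses a constant $C>0$ and a decreasing function $B$. As in [10], we assume throughout that
$$B(N)\to0\qquad\text{and}\qquad \frac{\sqrt{\log\log N/N}}{B(N)}\to0. \tag{1}$$

**OAL (for agent $i$)**

1. **Initialization.** Give each pair $(s,a)$ one fictitious observation, with payoff 0 and a uniform transition. Initialize $Q$ arbitrarily, and set $\hat D_i(s)=A$ for all $s$.
2. **Coordination.** Keep a separate memory for each state. Act at random during the first $m$ visits to a state; we count these as exploration rounds. Afterwards, unless exploring, take a BAP step with the memory of the current state $s$ and the set $\hat D_i(s)$.
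3. **Estimation.** Update the empirical model $(R_t,T_t)$ and back up the pair just played:
$$Q(s,a)\leftarrow R_t(s,a)+\gamma\sum_{s'}T_t(s,a,s')\max_{a'}Q(s',a').$$
Let $N_t$ be the least number of observations of any pair. Whenever $N_t$ increases, back up every pair (a *sweep*), and then set, for all $s$,
$$\hat D_i(s)=\{a: Q(s,a)+CB(N_t)\ge\max_{a'}Q(s,a')\}.$$

**Definition 3.** A *convention* for $D$ is a memory $(a,\dots,a)$ with $a\in D$. A round of OAL in state $s$ is *settled* if the memory of $s$ is a convention $(a,\dots,a)$ for $D(s)$ and the agents play $a$.

Conventions are absorbing under BAP. A GLIE policy, however, tries every joint action infinitely often, so convergence cannot mean that all late rounds are settled. The ergodicity argument of [10] shows that the probability of an optimal convention tends to one. We prove this form of convergence together with a pathwise form.

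## 4 Proof of convergence under incomplete sampling

Section 4.1 treats BAP in a known game and contains the main new argument. Section 4.2 shows that the virtual games are learned, and Section 4.3 combines the two. Section 4.4 concerns convergence to a single policy.

### 4.1 Coordination in a known game

Call $a$ *playable* at a memory if each agent $i$ has a sample $\sigma_i$ with $a_i\in\Lambda_i(\sigma_i)$. BAP then plays $a$ with probability at least
$$\rho=\binom mk^{-n}|A|^{-1}.$$
A *path* is a sequence of playable steps.

The proofs in [10, 13] hold agents still by letting them reuse old samples, and they spend $k$ records on each edge of a best-response path. We also reuse samples, but only for one round. This gives a weak form of the inertia used in [6]. Instead of following a best-response path, we track the top scores. While $D$ is out of reach we drive them down to 0, and once $D$ is within reach we drive them up to $k$.

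**Lemma 1.** *Let $m>k$. From any memory, a path of at most $k^2+k$ steps leads to a memory at which some element of $D$ is playable.*

**Proof.** Follow any path on which all agents sample the $k$ latest records. Let $h^t$ be the memory after $t$ steps, $\sigma^t$ its $k$ latest records, and $a^t$ the joint action played at $h^t$. Suppose that no element of $D$ is playable at any of $h^0,\dots,h^{k^2+k}$. Then for $k\le t\le k^2+k$ the sample $\sigma^t=(a^{t-k},\dots,a^{t-1})$ contains no element of $D$, so $\Lambda_i(\sigma^t)=BR_i(\sigma^t)$.

Fix an agent $i$ and a time $t$ with $k\le t<k^2+k$. We claim that
$$a^t\text{ supports no action in }BR_i(\sigma^{t+1}). \tag{2}$$
Since $m\ge k+1$, both $\sigma^t$ and $\sigma^{t+1}$ are samples of $h^{t+1}$. Agent $i$ can draw $\sigma^{t+1}$ and play any $x\in BR_i(\sigma^{t+1})$, while the others draw $\sigma^t$ and repeat $a^t_{-i}$. Thus $(x,a^t_{-i})$ is playable at $h^{t+1}$, and so it lies outside $D$. This proves (2).

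For $x\in BR_i(\sigma^{t+1})$, statement (2) gives
$$g_i(\sigma^{t+1})=c_i(x,\sigma^{t+1})\le c_i(x,\sigma^t)\le g_i(\sigma^t).$$
So the top score never increases. Moreover, if it stays the same, then $BR_i(\sigma^{t+1})\subseteq BR_i(\sigma^t)$.

Now suppose $g_i(\sigma^{t+k})=g_i(\sigma^t)$, where $k\le t\le k^2$. Any $x\in BR_i(\sigma^{t+k})$ then belongs to each of $BR_i(\sigma^{t+1}),\dots,BR_i(\sigma^{t+k})$. By (2), none of $a^t,\dots,a^{t+k-1}$ supports $x$. These records make up $\sigma^{t+k}$, so $g_i(\sigma^{t+k})=0$.

A positive top score therefore drops in every block of $k$ steps. Since $g_i(\sigma^k)\le k$, we get $g_i(\sigma^{k^2+k})=0$ for every $i$. All actions are then allowed, so every element of $D$ is playable at $h^{k^2+k}$. This is a contradiction. □

Reaching $D$ is not enough. If the equilibria are not strict, several agents may be drawn away from the same optimal joint action, and their simultaneous moves may leave $D$. The next lemma anticipates these moves by one round and carries out a maximal compatible set of them. It holds even for $m=k$.

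**Lemma 2.** *Let $m\ge k$. If an element of $D$ is playable at a memory, then a path of at most $k^2+m$ steps leads from that memory to a convention.*

**Proof.** A *position* consists of a memory, samples $\sigma_1,\dots,\sigma_n$ of it, and a joint action $a\in D$ with $a_i\in\Lambda_i(\sigma_i)$ for all $i$. The hypothesis supplies a first position. We construct a step from any position to another.

Call an action of agent $i$ *durable* if it lies in $BR_i(\sigma_i)$ and the oldest record of $\sigma_i$ does not support it. Start with $b=a$ and apply the following operation for as long as possible:

> If $b_i$ is not durable, and agent $i$ has a durable action $x$ with $(x,b_{-i})\in D$, replace $b_i$ by $x$.

This operation only selects the next step of the path; no rounds are played during it. Each coordinate changes at most once, so it terminates, with $b\in D$. An agent with $g_i(\sigma_i)=k$ has no durable action. By (F1), every agent whose coordinate changed therefore has a nonbinding sample. Hence $b_i\in\Lambda_i(\sigma_i)$ for all $i$, and $b$ is playable.

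Play $b$. Form $\sigma_i'$ from $\sigma_i$ by deleting its oldest record and appending $b$. This is a sample of the new memory, because the record erased from the memory can occur in $\sigma_i$ only as its oldest record.

Write $g=g_i(\sigma_i)$. No score in $\sigma'_i$ exceeds $g+1$, and an action has score $g+1$ exactly when it is durable and supported by $b$. Since $b\in D$, the record $b$ supports $b_i$. There are two cases.

- If $b_i$ is durable, its new score is $g+1$.
- If $b_i$ is not durable, its new score is $g$. No action has score $g+1$, because the operation has terminated.

In both cases $b_i\in BR_i(\sigma_i')$, and (F2) gives $b_i\in\Lambda_i(\sigma'_i)$. So the new memory, the samples $\sigma_i'$ and the joint action $b$ form a position. Agent $i$'s top score has not decreased, and it has increased if $b_i\ne a_i$.

Iterate this step. If agent $i$'s top score is constant over $k$ consecutive steps, the agent plays the same action in all of them. Its sample then consists of the $k$ new records, each of which lies in $D$ and so supports that action. Its top score is therefore $k$. Thus a top score below $k$ rises in every block of $k$ steps, and after $k^2$ steps all top scores equal $k$.

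From then on no action is durable, so the construction repeats one element of $D$. After $m$ more steps the memory is a convention. □

**Theorem 3.** *Let $m>k$ and $L=2k^2+k+m$. For any number of agents, any nonempty $D$ and any initial memory, BAP reaches a convention w.p.1. The expected number of steps is at most $K=L\rho^{-L}$.*

**Proof.** By Lemmas 1 and 2, from every memory a convention is reached within $L$ steps with probability at least $\rho^L$. Apply this to successive blocks of $L$ steps. □

### 4.2 Identifying the virtual games

The next lemma is the content of Lemmas 5 and 6 of [10]. We include a short proof, which shows that $m$ and $k$ play no role in it.

**Lemma 4.** *Under GLIE exploration, w.p.1 there is a finite time $\tau$ from which all memories are full and $\hat D_i(s)=D(s)$ for all $i$ and $s$.*

**Proof.** The memories fill up, and $N_t\to\infty$, because every pair occurs infinitely often. Fix an agent and put $\delta_N=\sqrt{\log\log N/N}$ for $N\ge16$. Successive observations of a pair are i.i.d. and bounded. By the law of the iterated logarithm, w.p.1 there is a finite $c$ such that, whenever $N_t\ge N\ge16$,
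$$\Big|R_t(s,a)+\gamma\sum_{s'}T_t(s,a,s')\max_{a'}Q^*(s',a')-Q^*(s,a)\Big|\le(1-\gamma)c\,\delta_N$$
for all $(s,a)$. If $\|Q-Q^*\|_\infty\le e$ at such a time, a backup produces an entry with error at most $\gamma e+(1-\gamma)c\delta_N$.

Let $e_N$ be the error $\|Q-Q^*\|_\infty$ just after the sweep at which $N_t$ reaches $N$. The error stays at most $\max(e_N,c\delta_N)$ from then on. The next sweep updates every entry, so
$$e_{N+1}\le\gamma\max(e_N,c\delta_N)+(1-\gamma)c\delta_N\le\gamma e_N+c\delta_N.$$
Since $\gamma<1$ and $\delta_N/\delta_{N+1}\to1$, the ratio $e_N/\delta_N$ is bounded.

By (1), for all large $N$ we have $2e_N\le CB(N)$, so every optimal joint action is included in $\hat D_i(s)$. Also, $2e_N+CB(N)$ is eventually smaller than every positive gap $\max_{a'}Q^*(s,a')-Q^*(s,a)$, so every suboptimal one is excluded. □

### 4.3 Main convergence theorem

Among the first $j$ visits to state $s$, let $U_j(s)$ count the unsettled rounds and $X_j(s)$ the exploration rounds.

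**Theorem 5 (Optimal convergence).** *Consider OAL with $m>k$ and GLIE exploration, in any team Markov game with any number of agents.*

*(a) W.p.1, for every state $s$,*
$$U_j(s)\le(2K+1)X_j(s)+O(1)\qquad\text{and}\qquad U_j(s)/j\to0.$$
*Here $K$ is the constant of Theorem 3, and $O(1)$ is a finite random quantity that does not depend on $j$.*

*(b) The probability that round $t$ is settled tends to 1. So does the probability that the $j$th visit to any given state is settled.*

**Proof.** (a) Fix $s$ and drop it from the notation. For $j>m$, let $h_j$ be the memory at the start of the $j$th visit. Let $V(h)\in[0,K]$ be the expected time that BAP with the set $D(s)$ takes to reach a convention from $h$. Put $\Delta_j=V(h_{j+1})-V(h_j)$.

Let $I_j=1$ if, at visit $j$, nobody explores, all sets $\hat D_i(s)$ are correct, and $h_j$ is not a convention. Otherwise let $I_j=0$. The past and the set of explorers determine $I_j$. Given these, $\Delta_j$ has mean $-1$ whenever $I_j=1$. Therefore
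$$M_j=\sum_{l=m+1}^{j}I_l(\Delta_l+1)$$
is a martingale. Its predictable quadratic variation satisfies $\langle M\rangle_j\le(K+1)^2J_j$, where $J_j=\sum_{l=m+1}^jI_l$.

W.p.1, a square-integrable martingale converges if $\langle M\rangle_\infty<\infty$, and is $o(\langle M\rangle_j)$ otherwise [11, Chapter 12]. Hence
$$M_j\le J_j/2+O(1). \tag{3}$$

After time $\tau$, a visit with $I_l=0$ is an exploration round or a settled round. A settled round leaves the memory unchanged, so $\sum_{l\le j}(1-I_l)\Delta_l\le KX_j+O(1)$. The sum of all the $\Delta_l$ telescopes and is at least $-K$. Subtracting gives
$$M_j\ge J_j-KX_j-O(1). \tag{4}$$

By (3) and (4), $J_j\le2KX_j+O(1)$. The first claim follows because $U_j\le J_j+X_j+O(1)$. Finally, $X_j$ differs from the sum of its conditional probabilities by a martingale with bounded increments. These probabilities tend to zero, so $X_j/j\to0$ w.p.1.

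(b) Consider the *ideal process*, in which memories are full, the sets $D(s)$ are known and nobody explores. It is a finite Markov chain whose configuration consists of the current state and all the memories. The sum over states of the functions $V$ falls by one in expectation in each unsettled round, and is unchanged in each settled round. So the expected total number of unsettled rounds is at most $|S|K$.

Let $\varphi_W$ be the largest probability, over initial configurations, that the ideal process has an unsettled round after exactly $W$ steps. There are finitely many configurations, so $\varphi_W\to0$.

Start an ideal process at round $t-W$ from the configuration of OAL, and drive both with the same random draws. They agree through round $t$ unless $\tau>t-W$ or somebody explores in between. Thus
$$\Pr\{\text{round }t\text{ is unsettled}\}\le\varphi_W+\Pr\{\tau>t-W\}+\sum_{u=t-W}^{t}E\eta_u .$$
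The last two terms vanish as $t\to\infty$, by Lemma 4 and bounded convergence. Now let $W\to\infty$.

For the $j$th visit to $s$, use the same coupling from visit $j-W$, counting only visits to $s$. By Theorem 3 and Markov's inequality, $K/W$ can replace $\varphi_W$. □

In particular, $m=2$ and $k=1$ work for every team. The theorem also covers the choices $k=2$ and $m\in\{3,4\}$, for which [10] reported convergence without a guarantee.

### 4.4 Convergence to a single policy

One may also want the non-exploring agents to follow a single optimal policy from some time on. OAL does not always achieve this, whatever $m$ and $k$ are. Take a one-state game with constant payoffs and the standard schedule. An agent explores each of its actions infinitely often. By (F2), in the next round it repeats that action without exploring, with probability bounded away from zero. So it chooses each action greedily infinitely often.

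One further bias removes this drift.

> **Majority rule.** If a single $a\in\hat D_i(s)$ fills more than half of the sample, play $a_i$. Otherwise follow BAP.

The proof below rests on the familiar observation that a convention becomes permanent when mistakes die out fast enough; see Robles [7].

**Theorem 6.** *Let $m>k$ and let exploration be GLIE. Suppose that $\eta_t\le\bar\eta_j$ at the $j$th visit to any state, for a nonincreasing deterministic sequence with $\sum_j\bar\eta_j^{\lceil k/2\rceil}<\infty$. Suppose also that either*

1. *the agents use the majority rule, or*
2. *for each $s$, no two elements of $D(s)$ differ in exactly one coordinate.*

*Then w.p.1 there are an optimal Nash equilibrium $\pi$ and a finite time after which every non-exploring agent follows $\pi$.*

**Proof.** We first check that Theorem 3 holds under the majority rule, with $L+m$ in place of $L$. Follow the BAP path to a convention, and stop at the first memory that contains more than $k/2$ copies of some $a\in D$. Until then the majority rule is inactive. Every agent can now draw a sample in which $a$ has a majority, so $a$ is playable. Playing $a$ does not reduce its number of copies, and $m$ repetitions give a convention. Conventions remain absorbing. The proof of Theorem 5 therefore applies in both cases.

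In case 2, BAP with the set $D(s)$ already obeys the majority rule. Indeed, a record $a\in D(s)$ supports only the action $a_i$ of agent $i$. If $a$ fills more than half of a sample, then $a_i$ is the unique best response, and by (F1) the unique allowed action.

Fix $s$ and put $r=\lceil k/2\rceil$. The probability that visits $j,\dots,j+m-1$ include at least $r$ exploration rounds is at most $\binom mr\bar\eta_j^{\,r}$. By the Borel–Cantelli lemma, w.p.1 this happens for only finitely many $j$. By Theorem 5(a), there is a visit after all these $j$, and after $\tau$, at which the memory is a convention $(a,\dots,a)$.

From that visit on, we argue by induction that every record other than $a$ comes from an exploration round. If this holds so far, the memory contains at most $r-1<k/2$ such records. Then $a$ has a majority in every sample, and every non-exploring agent $i$ plays $a_i$, which continues the induction. Set $\pi(s)=a$. □

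For the standard schedule with $\beta=1/n$, Theorem 6 applies with $k=2n+1$ and $m=2n+2$.

## 5 Necessity of incomplete sampling

Wang and Sandholm [10, Section 5.3] gave games in which BAP with $m=k$ can cycle forever if nobody explores. With exploration, their evidence was experimental. A cycle alone does not prove failure under GLIE, since exploration may break the cycle much more easily than it restores it. We add three actions to their games so that single explorations also lead back into the cycle. The argument counts mistakes, in the manner of stochastic stability analysis [8, 13].

**Theorem 7.** *For every $m=k\ge1$ and $n\ge2$ there is a one-state team game with payoffs in $\{0,1\}$ in which OAL, under any standard schedule, satisfies*
$$\liminf_{t\to\infty}\Pr\{\text{the joint action in round }t\text{ is suboptimal}\}>0 .$$
*Hence both parts of Theorem 5 fail.*

**Proof.** Agents $3,\dots,n$ have one action each, and we omit them from the notation. Payoffs are deterministic, so the optimal set $D$ consists of the joint actions with payoff 1.

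Call a memory a *trap* if no element of $D$ is playable at it or at any memory reachable from it by a path. A *slip* is a round that starts at a convention and in which exactly one agent explores. A *route* is a finite sequence of BAP steps and slips. We first construct a game in which every memory has a route to a trap. By Lemma 2, a memory that is not a trap has a path to a convention, so it suffices to start at conventions.

*Step 1: the game.* For $k=1$, let each agent have actions $\{0,1\}$ and let $D=\{(0,0),(1,1)\}$. The memories $(0,1)$ and $(1,0)$ alternate under BAP, so they are traps. One slip reaches them from either convention.

For $k\ge2$, put $Z=\{0,\dots,k\}$ and use the game in Table 1. Row $p$ is a duplicate of row $k$. The part on $Z\times Z$ is, up to relabeling, the cycling game of [10].

| | column $y\in Z$ | column $q$ |
|---|---|---|
| row $x\in Z$ | 1 iff $x\ne y$ | 1 iff $x\ge2$ |
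| row $p$ | 1 iff $y\ne k$ | 1 |
| row $z$ | 1 iff $y=k$ | 0 |

Table 1: *A game that defeats complete sampling. Agent 1 chooses the row.*

*Step 2: traps.* Consider the memories that consist of $k$ distinct diagonal pairs $(x,x)$ with $x\in Z$, where $(p,k)$ may stand in for $(k,k)$. They contain no element of $D$, so they are not binding. Let $v$ be the missing element of $Z$.

Row $z$ has score at most $1<k$. Column $q$ has score below $k$, because row 0 or row 1 occurs in the memory. The only actions with score $k$ are column $v$, row $v$, and also row $p$ if $v=k$. The next memory is thus of the same kind, so all these memories are traps.

*Step 3: moving between conventions.* Let $a,b\in D$ differ only in coordinate $i$. At the convention of $a$, a slip by agent $i$ can produce $b$. Now consider a memory made of copies of $a$ followed by at least one copy of $b$. Every record supports every coordinate of $b$, so $b$ is playable by (F2). We can therefore reach the convention of $b$.

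The bipartite graph on rows and columns with edge set $D$ is connected. Indeed, any two rows in $Z$ have a common neighbor, every column has a neighbor in $Z$, and rows $p$ and $z$ are not isolated. So any two elements of $D$ are linked by single-coordinate changes within $D$, and every convention has a route to the convention of $(p,q)$.

*Step 4: entering a trap.* At the convention of $(p,q)$, let agent 1 slip, producing $(z,q)\notin D$. We claim that BAP can continue with
$$(p,1),\ (2,2),\ \dots,\ (k,k),\ (0,0).$$
No column pays 1 against both $p$ and $z$. So while both rows occur in the memory, it is not binding for agent 2, and every column has score at most $k-1$.

- Before $(p,1)$, the memory is $k-1$ copies of $(p,q)$ followed by $(z,q)$. It is binding for agent 1, who plays $p$. Column 1 has score $k-1$, so it is allowed.
- Before $(x,x)$, for $2\le x\le k$, the memory is $k-x$ copies of $(p,q)$, then $(z,q)$ and $(p,1)$, then the pairs $(u,u)$ with $2\le u<x$. It is binding for neither agent. Row $x$ has score $k$. Column $x$ has score $k-1$: the one record that fails to support it is $(z,q)$ if $x<k$, and $(p,1)$ if $x=k$.
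- Before $(0,0)$, the memory is $(p,1),(2,2),\dots,(k,k)$. It is binding for neither agent, and both row 0 and column 0 have score $k$.

The final memory $(2,2),\dots,(k,k),(0,0)$ is a trap by Step 2.

*Step 5: the probability bound.* Now let $k\ge1$ be arbitrary. Fix a route to a trap from each memory, and let $\ell\ge1$ bound their lengths. For large $t$ put
$$\varepsilon=t^{-\beta},\qquad w=\lceil1/\varepsilon\rceil,\qquad W=\ell w.$$
Since $\beta\le1/2$, we have $W\le t/2$. In rounds $t-W,\dots,t$, each agent therefore explores with probability between $\varepsilon$ and $2\varepsilon$.

Suppose first that the agents use the true set $D$ in these rounds. Condition on the memory at the start of round $t-W$, and let its route have $d\le\ell$ slips. Before each slip, insert between 0 and $w-1$ rounds of waiting at the convention. This gives $w^d$ timings, each of which completes the route before round $t$.

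For each timing, consider the event that the route is followed with that timing and that no other exploration occurs through round $t$. Its probability is at least
$$\rho^{\ell}\,(\varepsilon/|A|)^d\,(1-2\varepsilon)^{n(W+1)}.$$
These events are disjoint, because their exploration times differ. On each of them, round $t$ is a BAP step from a trap and so is suboptimal. As $w\varepsilon\ge1$, their total probability is at least
$$(\rho/|A|)^{\ell}(1-2\varepsilon)^{n(W+1)},$$
which tends to $(\rho/|A|)^{\ell}e^{-2n\ell}>0$.

Couple OAL to this process from round $t-W$, using the same random draws. The two agree unless $\tau>t-W$, and the probability of this tends to zero by Lemma 4. This proves the inequality in the theorem, and with it the failure of Theorem 5(b). Part (a) fails too, since by bounded convergence it would force the time average of these probabilities to tend to zero. □

## 6 Conclusions and future research

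Theorems 5 and 7 answer the question of Wang and Sandholm. For every $n\ge2$, OAL with parameters $k\le m$ converges in all $n$-agent team Markov games, under all GLIE policies, if and only if $k<m$. One spare record is enough to make an optimal joint action playable. From there a convention can be reached with no spare records at all.

We have not optimized the speed of convergence. The path length $L$ is independent of the game, but our bound $K$ on the expected time is very large, and the true worst case remains open. It would also be useful to know the least memory for which the conclusion of Theorem 6 can hold under independent exploration.
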